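# Indivisible payoffs in $k$-distant convex games

Claude

*Autonomous unpublished manuscript*

## Abstract

Every core allocation of an integer-valued convex game can be rounded to whole units without leaving the core. We ask what remains of this property in integer-valued $k$-distant convex games, where convexity is required only of coalitions that differ in at least $k$ players. We show that every core allocation has a rounding that leaves no coalition more than $\lfloor (k-1)/2\rfloor$ units short, regardless of the number of players. This bound is optimal up to one unit, and exactly optimal if the rounding of one player is prescribed. Every core allocation is also the mean of a lottery over roundings with shortfall at most $\max\{\lfloor (k-1)/2\rfloor,k-3\}$. For $k=3$ and a nonempty core, we find, with $O(n^2)$ evaluations and arithmetic operations, an efficient integer allocation that at most one coalition blocks. Deciding whether this last coalition can also be satisfied takes exponentially many evaluations in the worst case.

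## 1 Introduction

The gains from cooperation often come in indivisible units, such as machines, licenses, or time slots. For convex games this causes no difficulty. If all worths are integers, then every marginal worth vector is an integer core allocation (Shapley, 1971). Moreover, every core allocation is the mean of a lottery over core allocations obtained by rounding each payoff up or down (Edmonds, 1970; Fujishige, 2005).

Bando, Hirai, Imamura, and Mizutani (2026a) recently showed that the core remains tractable when convexity fails locally. Following Mizutani (2024), a game is called *$k$-distant convex* if

$$v(S\cup T)+v(S\cap T)\ge v(S)+v(T) \tag{1}$$

whenever $S$ and $T$ differ in at least $k$ players. For $k=3$, they characterize core nonemptiness and construct a core allocation. Their construction involves a division, and the next example shows that fractions cannot always be avoided.

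**Example 1.** There are four workers, and any two of them can build one machine, so $v(S)=\lfloor |S|/2\rfloor$. This game is $3$-distant convex. Its only core allocation gives each worker half a machine. However the two machines are handed out, some pair of workers receives nothing and prefers to leave.

With an even number $n$ of workers, the same technology behaves much worse. Equal division is still in the core. But in any division of the $n/2$ machines, the $n/2$ worst-paid workers fall at least $\lfloor n/4\rfloor$ machines short of their worth. This leads to our question: if convexity fails only locally, does the instability caused by indivisibility stay bounded as the game grows? We show that it does, even though the local violations of (1) may be arbitrarily large. All results below concern integer-valued games with a nonempty core.

First, every core allocation of a $k$-distant convex game can be rounded so that no coalition is short by more than $\lfloor (k-1)/2\rfloor$ units (Theorem 1). We may also prescribe whether one given player is rounded up or down. In this form the bound is best possible for every $k$. Without the prescription, it cannot be lowered by more than one unit (Proposition 3).

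Second, the rounding can be made unbiased. Every core allocation is the mean of a lottery over roundings with shortfall at most $\max\{\lfloor (k-1)/2\rfloor,k-3\}$ (Theorem 2). This bound is best possible for $k\le5$. The case $k=2$ is the classical result for convex games.

Third, for $k=3$ the instability can be confined to a single coalition, as in Example 1. An $O(n^2)$ algorithm finds an efficient integer allocation that is blocked by at most one coalition, and by only one unit (Theorem 3).

We give two applications. A production game with a set-up crew shows that, for $k=3$, deciding whether an integer core allocation exists is NP-hard and requires exponentially many evaluations. We also show that an outside subsidy of one unit restores exact stability when $k\le4$, whereas $n/2-1$ units may be needed when $k=5$.

After reviewing related work, we set up the model in Section 2 and prove the main results in Section 3. Section 4 contains the applications, and Section 5 lists open questions. The Appendix supplies the proofs left out of the text.

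### 1.1 Related literature

Mizutani (2024) introduced $k$-distant submodular functions and showed that they can be minimized in polynomial time for fixed $k$. That paper and Bando et al. (2026a) study the associated polyhedra over the reals. We use the minimization algorithm for the running time in Theorem 1, and the core nonemptiness criterion for Theorem 3. The existence statements in Theorems 1 and 2 are proved from the definition.

The closest result on integer payoffs is due to Bando et al. (2026b). They prove that every $2/3$-convex game has a marginal worth vector in its core, and this vector is integral when the game is. These games form a subclass of the $3$-distant convex games. Example 1 and Proposition 4 show that exact integrality does not extend to the larger class. To our knowledge, no rounding guarantee independent of $n$ was known for $k$-distant convex games with $k\ge3$. A related phenomenon appears in Mizutani (2022), where a relaxation of supermodularity yields a Vizing-type coloring theorem.

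Chierichetti, Dasgupta, and Kumar (2020) study a different relaxation, which bounds the size of the violations but allows them anywhere. Indivisible payoffs have also been studied in claims problems (Herrero and Martínez, 2006) and in games with mixed-integer constraints (Greco et al., 2010).

## 2 Model

A *game* is a pair $(N,v)$ with $N=\{1,\dots,n\}$, $v:2^N\to\mathbb R$, and $v(\emptyset)=0$. It is *integer-valued* if every worth $v(S)$ is an integer. For $x\in\mathbb R^N$, write $x(S)=\sum_{i\in S}x_i$. We call $x$ *efficient* if $x(N)=v(N)$.

The *excess* of $S$ at $x$ is $v(S)-x(S)$. Coalition $S$ *blocks* $x$ if its excess is positive, and is *tight* if its excess is zero. The *core* consists of the efficient allocations that no coalition blocks.

We write $\chi_S$ for the characteristic vector of $S$. For a statement $P$, the symbol $[P]$ equals $1$ if $P$ holds and $0$ otherwise.

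**Definition 1.** Let $k\ge2$. A function $v:2^N\to\mathbb R$ is *$k$-distant convex* if (1) holds for all $S,T\subseteq N$ with $|S\triangle T|\ge k$.

For $k=2$ this is ordinary convexity, and the class grows with $k$. Adding an additive function preserves the property. Throughout, we put

$$c_k=\left\lfloor \frac{k-1}{2}\right\rfloor .$$

**Definition 2.** A *rounding* of $x\in\mathbb R^N$ is a vector $z\in\mathbb Z^N$ such that $z(N)=x(N)$ and $\lfloor x_i\rfloor\le z_i\le\lceil x_i\rceil$ for all $i\in N$.

In an integer-valued game, every rounding of a core allocation is efficient and individually rational.

We use two known results. For $i\notin S$, let $m_i(S)=v(S\cup\{i\})-v(S)$. Put $\ell_i=m_i(\emptyset)$ and $b_i=m_i(N\setminus\{i\})$.

**Proposition 1** (Mizutani, 2024; for (a), see also Bando et al., 2026a, Proposition 1).

(a) A game is $3$-distant convex if and only if $m_i(S)\le m_i(T)$ whenever $S\subseteq T\subseteq N\setminus\{i\}$ and $|T|\ge|S|+2$.

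(b) A maximizer of an integer-valued $k$-distant convex function $f$ can be found with a number of evaluations and arithmetic operations polynomial in $n^k$ and in the logarithm of an upper bound on $|f|$.

**Proposition 2** (Bando et al., 2026a, Theorem 1). A $3$-distant convex game has a nonempty core if and only if $\sum_{i\in N}\ell_i\le v(N)\le\sum_{i\in N}b_i$.

The first inequality in Proposition 2 is a standing assumption of that paper, and it is clearly necessary.

## 3 Main results

### 3.1 Rounding a core allocation

**Theorem 1.** Let $(N,v)$ be an integer-valued $k$-distant convex game, and let $x$ be a core allocation. Then $x$ has a rounding $z$ such that

$$v(S)-z(S)\le c_k\quad\text{for all }S\subseteq N .$$

For any one player $a$, we may in addition prescribe either $z_a=\lfloor x_a\rfloor$ or $z_a=\lceil x_a\rceil$. For fixed $k$, such a rounding can be computed from $x$ in polynomial time.

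Thus no coalition is more than one unit short when $k$ is $3$ or $4$.

The proof starts from the rounded-down payoffs and hands out the remaining units one at a time. As long as some eligible player belongs to all coalitions of maximum excess, that player receives the next unit. When there is no such player, we find a single coalition that is almost contained in every coalition of large excess, and we direct the remaining units to it.

We first fix notation. Let $\xi=x-\lfloor x\rfloor$, let $F=\{i\in N\mid \xi_i>0\}$, and let $e(S)=v(S)-\sum_{i\in S}\lfloor x_i\rfloor$. The function $e$ is integer-valued and $k$-distant convex. Since $x$ is in the core,

$$e(S)\le\xi(S)\le\xi(N)=e(N)\quad\text{for all }S\subseteq N. \tag{2}$$

The roundings of $x$ are the vectors $\lfloor x\rfloor+\chi_Q$ with $Q\subseteq F$ and $|Q|=e(N)$. The excess of $S$ at such a vector is $e(S)-|S\cap Q|$.

Call a pair $(f,Y)$ with $Y\subseteq N$ *admissible* if $f:2^N\to\mathbb Z$ is $k$-distant convex, $f(\emptyset)=0$, and $f(S)\le|S\cap Y|$ for all $S$. For such a pair, write

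$$\mu=\max_{S\subseteq N}f(S),\qquad \sigma(S)=\mu-f(S),\qquad \|S\|=|S\cap Y| .$$

The following lemma is the key step.

**Lemma 1.** Let $(f,Y)$ be admissible with $\mu\ge1$. Suppose that no player of $Y$ belongs to all maximizers of $f$. Then there is a set $A$ with $f(A)>0$ and $2\sigma(A)\le k-3$ such that

$$\|A\setminus R\|\le c_k+f(A)-f(R)\quad\text{whenever } f(R)>\sigma(A). \tag{3}$$

*Proof.* Let $p$ be the least value of $\|M\|$ over the maximizers $M$ of $f$. We first show that

$$\|S\|\ge p-(k-3)\quad\text{whenever }f(S)>0. \tag{4}$$

It suffices to consider an inclusion-minimal $S$ with $f(S)>0$. By admissibility, $S$ contains some $i\in Y$. Take a maximizer $M$ with $i\notin M$. If $|S\triangle M|\ge k$, then

$$f(S\cap M)\ge f(S)+f(M)-f(S\cup M)\ge f(S), \tag{5}$$

which contradicts the minimality of $S$. Hence $|S\triangle M|\le k-1$. Since $\|S\setminus M\|\ge1$, we have $\|M\setminus S\|\le k-2$. Therefore $\|S\|\ge\|M\|+1-(k-2)$, which proves (4).

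Now choose $A$ to minimize $\|A\|+2\sigma(A)$ among the sets with $f(A)>0$. Every maximizer is a candidate, so $\|A\|+2\sigma(A)\le p$. By the choice of $A$ and by (4), every $S$ with $f(S)>0$ satisfies

$$\|A\|-\|S\|\le2\sigma(S)-2\sigma(A), \tag{6}$$

$$\|A\|-\|S\|\le k-3-2\sigma(A). \tag{7}$$

Taking $S=A$ in (7) gives $2\sigma(A)\le k-3$.

Let $f(R)>\sigma(A)$, so that in particular $f(R)>0$. If $|A\triangle R|\le k-1$, then (6) gives

$$2\|A\setminus R\|=\|A\triangle R\|+\|A\|-\|R\|\le k-1+2\sigma(R)-2\sigma(A).$$

Suppose instead that $|A\triangle R|\ge k$. Then (1) and $\sigma(A\cup R)\ge0$ give $\sigma(A\cap R)\le\sigma(A)+\sigma(R)$. Hence $f(A\cap R)\ge f(R)-\sigma(A)>0$. Adding (6) and (7) for $S=A\cap R$, we obtain

$$2\|A\setminus R\|\le k-3+2\sigma(A\cap R)-4\sigma(A)\le k-3+2\sigma(R)-2\sigma(A).$$

Since $\sigma(R)-\sigma(A)=f(A)-f(R)$ is an integer, (3) follows in both cases. ∎

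**Lemma 2.** For every admissible pair $(f,Y)$, there is $Q\subseteq Y$ with $|Q|=\mu$ such that $f(S)-|S\cap Q|\le c_k$ for all $S\subseteq N$.

*Proof.* We use induction on $\mu$. If $\mu=0$, take $Q=\emptyset$. Let $\mu\ge1$.

*Case 1. Some $i\in Y$ belongs to all maximizers.* Put $f'(S)=f(S)-[i\in S]$ and $Y'=Y\setminus\{i\}$. The pair $(f',Y')$ is admissible, and $\max f'=\mu-1$ because $f$ is integer-valued. Take the set given by the induction hypothesis and add $i$ to it.

*Case 2. There is no such player.* Take $A$ from Lemma 1. We have $f(A)\le\|A\|$ and $f(A)\le\mu\le|Y|$. So there is $Q\subseteq Y$ with $|Q|=\mu$ and $|Q\cap A|\ge f(A)$.

Only sets $S$ with $f(S)>c_k$ need to be checked. Since $\sigma(A)\le c_k$, inequality (3) applies to them and gives

$$|S\cap Q|\ge|Q\cap A|-\|A\setminus S\|\ge f(S)-c_k .\qquad ∎$$

**Proof of Theorem 1.** By (2), the pair $(e,F)$ is admissible and $\mu=e(N)$. Lemma 2 therefore gives the required rounding.

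The prescription is vacuous if $a\notin F$, so let $a\in F$. By (2), player $a$ belongs to every maximizer of $e$. To round $a$ up, begin the induction with Case 1 and $i=a$. To round $a$ down, note that

$$e(S)\le\xi(S)<|S\cap(F\setminus\{a\})|+1 .$$

Thus $(e,F\setminus\{a\})$ is admissible, and we apply Lemma 2 to this pair.

It remains to bound the running time. The induction has at most $n$ rounds. In each round, use Proposition 1(b) to compute $\mu$ and, for each $i\in Y$, a maximizer $M_i$ of $f$ over the subsets of $N\setminus\{i\}$. This tells us which case applies.

In Case 2, every $M_i$ is a global maximizer. The set $A$ contains some $i\in Y$. If $|A\triangle M_i|\ge k$, then the computation in (5) shows that $A\cap M_i$ is a strictly better choice than $A$. Hence $A$ can be found among the $O(n^k)$ sets that differ from some $M_i$ in at most $k-1$ players. ∎

### 3.2 Lotteries over roundings

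A single rounding favors some players over others. The next result lets every player keep her core payoff in expectation, with a bound on the excess in every realization.

**Theorem 2.** Let $(N,v)$ be an integer-valued $k$-distant convex game. Every core allocation $x$ is a convex combination of at most $n$ roundings $z$ of $x$, each of which satisfies

$$v(S)-z(S)\le\max\{c_k,\,k-3\}\quad\text{for all }S\subseteq N .$$

The bound equals $c_k$ for $k\le5$.

We keep the notation $\xi$, $F$, and $e$. For $B\subseteq F$, define

$$e_B(S)=e(S)-|S\cap(F\setminus B)| .$$

Fix an ordering of $F$. In the following procedure, $B$ is the set of players already decided and $Q\subseteq B$ is the set of those rounded up. Start with $B=Q=\emptyset$, and repeat these steps until $B=F$.

- **Step 1.** Among the maximizers $T$ of $e_B$, choose one for which $D=T\cap(F\setminus B)$ has the most elements.
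- **Step 2.** If $D\ne\emptyset$, add $D$ to both $B$ and $Q$. Otherwise, add the first player of $F\setminus B$ to $B$ only.

Let $Q^*$ be the final value of $Q$. Note that $Q=Q^*\cap B$ at all times.

**Lemma 3.**

(a) $|Q^*|=e(N)$.

(b) $|Q^*\cap P|\le\xi(P)$ for every initial segment $P$ of the ordering.

(c) $e(S)-|S\cap Q^*|\le\max\{c_k,k-3\}$ for all $S\subseteq N$.

*Proof.* (a) We claim that throughout the procedure

$$\max_{S\subseteq N}e_B(S)=|Q| . \tag{8}$$

At the start, this follows from (2) and $e(\emptyset)=0$. If $D\neq\emptyset$, then Step 2 raises every value of $e_B$ by at most $|D|$, and raises the value at $T$ by exactly $|D|$. If $D=\emptyset$, then the added player lies in no maximizer. All other values rise by at most one, so by integrality the maximum is unchanged. This proves (8). At the end $e_B=e$, and (a) follows from (2).

(b) By (2), we have $e_B(S)\le\xi(S)-|S\cap(F\setminus B)|\le\xi(B)$ for all $S$. Hence $|Q|\le\xi(B)$ at all times.

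Consider the first moment at which $P\subseteq B$. Up to then, every player added to $B$ but not to $Q$ belongs to $P$. Thus $B\setminus P\subseteq Q$, and

$$|Q^*\cap P|=|Q|-|B\setminus P|\le\xi(B)-|B\setminus P|\le\xi(P).$$

(c) Put $E(S)=e(S)-|S\cap Q^*|$, and let $R$ be an inclusion-maximal maximizer of $E$. If $Q^*\subseteq R$, then $E(R)=e(R)-e(N)\le0$. Otherwise, consider the first round in which $D\not\subseteq R$. Let $B,Q,T,D$ be the sets in Step 1 of that round. Then $Q\subseteq R$, and so $(T\setminus R)\cap Q^*=D\setminus R$.

Suppose that $|R\triangle T|\ge k$. By (1) and $e_B(T)\ge e_B(R\cap T)$,

$$e(R\cup T)-e(R)\ge e(T)-e(R\cap T)\ge|D\setminus R| .$$

This means $E(R\cup T)\ge E(R)$, contradicting the maximality of $R$. Hence $|R\triangle T|\le k-1$.

Let $W=(R\cap F)\setminus(B\cup D)$, which is a subset of $R\setminus T$. Then

$$|W|+|D\setminus R|\le k-1. \tag{9}$$

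Since $e(R)=e_B(R)+|R\cap D|+|W|$ and $|R\cap Q^*|\ge|Q|+|R\cap D|$, we also have

$$E(R)\le|W|-\bigl(|Q|-e_B(R)\bigr).$$

If $R$ does not maximize $e_B$, then (8), (9), and $D\not\subseteq R$ give $E(R)\le|W|-1\le k-3$.

If $R$ maximizes $e_B$, then the choice of $T$ gives $|R\cap D|+|W|\le|D|$, that is, $|W|\le|D\setminus R|$. By (8) and (9), $E(R)\le|W|\le c_k$. ∎

**Proof of Theorem 2.** We use a separation argument like the one by which Derks (1992) shows that the core lies in the Weber set.

Let $Z$ be the set of roundings of $x$ that satisfy the stated bound. It is nonempty by Lemma 3. Suppose that $x$ is not in the convex hull of $Z$. Then there is $\pi\in\mathbb R^N$ with $\pi\cdot z>\pi\cdot x$ for all $z\in Z$.

Order $F$ as $i_1,\dots,i_s$ with $\pi_{i_1}\ge\dots\ge\pi_{i_s}$, and put $P_t=\{i_1,\dots,i_t\}$. Run the procedure with this ordering. By Lemma 3, the vector $z=\lfloor x\rfloor+\chi_{Q^*}$ lies in $Z$. Since $|Q^*|=\xi(F)$, summation by parts gives

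$$\pi\cdot(z-x)=\sum_{t=1}^{s-1}(\pi_{i_t}-\pi_{i_{t+1}})\bigl(|Q^*\cap P_t|-\xi(P_t)\bigr)\le0,$$

a contradiction. Finally, $Z$ lies in a hyperplane, so $n$ roundings suffice by Carathéodory's theorem. ∎

The next result, proved in the Appendix, gives lower bounds. They hold for all efficient integer allocations, not only for roundings.

**Proposition 3.** Let $k\ge3$.

(a) There are an integer-valued $k$-distant convex game, a core allocation $x$, and a player $a$ with $x_a=1/2$ such that every efficient integer allocation with $z_a\le0$ gives some coalition an excess of at least $c_k$.

(b) There is an integer-valued $k$-distant convex game with a nonempty core in which every efficient integer allocation gives some coalition an excess of at least $\max\{1,c_k-1\}$.

By (a), the bound in Theorem 1 cannot be lowered for any $k$. Every lottery over integer allocations with mean $x$ must sometimes pay $z_a\le0$, so (a) also shows that Theorem 2 is best possible for $k\le5$. By (b), dropping the prescription in Theorem 1 gains nothing for $k\le4$ and at most one unit for larger $k$.

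### 3.3 An allocation with at most one blocking coalition

Theorem 1 bounds the size of the excesses, but not the number of blocking coalitions. For $k=3$ we can control both, if we are free to choose the core allocation that is rounded. Call a number *half-odd* if it belongs to $\mathbb Z+\frac12$.

**Theorem 3.** Let $(N,v)$ be an integer-valued $3$-distant convex game with a nonempty core. With $O(n^2)$ evaluations of $v$ and arithmetic operations, we can find one of the following:

(a) an integer core allocation;

(b) a core allocation with four half-odd payoffs and $n-4$ integer payoffs, each of whose six roundings is blocked by exactly one coalition, with excess $1$.

We remove players one at a time, at integer payoffs, until at most four remain. For $i\in N$ and $\ell_i\le t\le b_i$, define a game on $N\setminus\{i\}$ by

$$v^{i,t}(S)=\max\{v(S),\ v(S\cup\{i\})-t\}.$$

The bounds on $t$ give $v^{i,t}(\emptyset)=0$ and $v^{i,t}(N\setminus\{i\})=v(N)-t$. This is the reduced game of Davis and Maschler (1965).

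The following four lemmas are proved in the Appendix. The first adapts a familiar property of convex games (Maschler, Peleg, and Shapley, 1972).

**Lemma 4.** If $v$ is $3$-distant convex, then so is $v^{i,t}$. A vector $y$ is in the core of $v^{i,t}$ if and only if $y$, extended by the payoff $t$ for player $i$, is in the core of $v$.

The next lemma allows us to avoid division. Given two players, either the first can be paid her stand-alone worth, or the second can be paid her marginal contribution to the grand coalition.

**Lemma 5.** Let $(N,v)$ be a $3$-distant convex game with a nonempty core and $n\ge5$. For any distinct players $i$ and $h$, at least one of $v^{i,\ell_i}$ and $v^{h,b_h}$ has a nonempty core.

Example 1 shows that Lemma 5 fails for $n=4$. The last two lemmas deal with the remaining players.

**Lemma 6.** In an integer-valued game with at most four players, every extreme point of the core either is integral or consists of four half-odd payoffs.

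**Lemma 7.** Let $x$ be a core allocation of an integer-valued $3$-distant convex game. Suppose that four payoffs of $x$ are half-odd and the others are integers. If no rounding of $x$ is in the core, then each rounding is blocked by exactly one coalition, with excess $1$.

**Proof of Theorem 3.** The algorithm is as follows.

- **Step 1.** While the current game has at least five players, pick two of them. Use Proposition 2 to select a reduction from Lemma 5 whose core is nonempty. Record the payoff of the removed player and pass to the reduced game.
- **Step 2.** Compute an extreme point $y$ of the core of the final game. If some rounding of $y$ is in that core, replace $y$ by this rounding.
- **Step 3.** Return $y$ together with the recorded payoffs.

All recorded payoffs are integers, and all reduced games are integer-valued. By Lemma 4, the output is a core allocation. If it is not integral, then by Lemmas 4 and 6 it has four half-odd payoffs and none of its roundings is in the core. Lemma 7 then gives (b).

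For the running time, let $(M,w)$ be the current game. Let $L$ be the set of players removed so far by a reduction of the first type in Lemma 5, and let $\tau$ be their total payoff. We claim that

$$w(S)=v(S\cup L)-\tau\quad\text{for }S\subseteq M\text{ with }2\le|S|\le|M|-2 .$$

Consider the next reduction and a set $S$ of remaining players with $2\le|S|\le|M|-3$. By Proposition 1(a), the first type gives $S$ the worth $w(S\cup\{i\})-w(\{i\})$, and the second type gives it the worth $w(S)$. The claim follows by induction.

We therefore store only the worths of coalitions of sizes $1$, $|M|-1$, and $|M|$. Each round of Step 1 then takes $O(n)$ evaluations and operations, and Step 2 takes $O(1)$. ∎

## 4 Applications

### 4.1 Production with a set-up crew

Consider a plant with $n\ge4$ workers. It needs a crew of $r$ workers for set-up, where $2\le r\le n-2$. Each additional worker produces one unit. Some crews work so well together that they can produce one unit when no additional worker is available. Let $\mathcal F$ be the family of these crews, which may be any family of $r$-element sets. The resulting game is

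$$v_{\mathcal F}(S)=\max\{0,|S|-r\}+[S\in\mathcal F].$$

Example 1 is the case where $n=4$, $r=2$, and $\mathcal F$ contains all pairs. The construction is modeled on the rank functions of sparse paving matroids, with the sparseness condition dropped. More restricted variants appear in Mizutani (2022, 2024).

**Proposition 4.**

(a) The game $v_{\mathcal F}$ is $3$-distant convex and has a nonempty core. Its integer core allocations are exactly the vectors $\chi_{N\setminus C}$ with $|C|=r$ and $C\notin\mathcal F$.

(b) Consider the problem of deciding whether an integer-valued $3$-distant convex game with a nonempty core has an integer core allocation. For $n\ge4$, any deterministic algorithm with oracle access to $v$ needs at least $\binom{n}{\lfloor n/2\rfloor}$ evaluations in the worst case. The problem is also NP-hard for games whose worths are computable in polynomial time.

*Proof.* (a) The marginal contribution $m_i(S)$ is $0$ for $|S|\le r-2$ and $1$ for $|S|\ge r+1$. For the two sizes in between, it lies in $\{0,1\}$. Hence the game is $3$-distant convex by Proposition 1(a).

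Equal division gives $S$ the amount $|S|(n-r)/n$. This is at least $\max\{0,|S|-r\}$. For $|S|=r$, it is at least $2(n-2)/n\ge1$. So equal division is in the core.

Since $\ell_i=0$ and $b_i=1$, every integer core allocation has the form $\chi_{N\setminus C}$ with $|C|=r$. This vector gives every $S$ at least $\max\{0,|S|-r\}$, and it gives every $r$-element set other than $C$ at least $1$. It is therefore in the core exactly when $C\notin\mathcal F$.

(b) We use a standard hidden-set argument (cf. Jensen and Korte, 1982). Let $r=\lfloor n/2\rfloor$, and run the algorithm on the game in which $\mathcal F$ contains all $r$-element sets. Suppose that it does not evaluate some $r$-element set $C$. Then it cannot distinguish this game from $v_{\mathcal F\setminus\{C\}}$, although the correct answers differ by (a).

For NP-hardness, take a graph on $N$ and an integer $r$ with $2\le r\le n-2$. Let $\mathcal F$ consist of the $r$-element sets that contain an edge. By (a), an integer core allocation exists if and only if the graph has an independent set of size $r$. ∎

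Thus an integer allocation with at most one blocking coalition can be found in quadratic time, while deciding whether there is one with none is intractable.

### 4.2 Subsidies in whole units

Suppose that a sponsor can add units in order to keep the grand coalition together. Define the *integer subsidy* of a game as

$$\min\{z(N)-v(N)\mid z\in\mathbb Z^N,\ z(S)\ge v(S)\text{ for all }S\subseteq N\}.$$

This is an integer version of the cost of stability of Bachrach et al. (2009). When the core is nonempty, the whole subsidy is due to indivisibility. Its behavior changes sharply between $k=4$ and $k=5$.

**Proposition 5.**

(a) An integer-valued $4$-distant convex game with a nonempty core has integer subsidy at most $1$. More precisely, for each core allocation $x$ there is an unblocked integer vector $z$ with $\lfloor x\rfloor\le z\le\lceil x\rceil$ and $z(N)\le v(N)+1$.

(b) For every even $n\ge4$, there is an integer-valued $5$-distant convex game with $n$ players and a nonempty core whose integer subsidy is at least $n/2-1$.

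The proof is in the Appendix.

## 5 Conclusion

In an integer-valued $k$-distant convex game with a nonempty core, the worst-case shortfall caused by indivisibility is $k/2+O(1)$, independently of the number of players. For $k=3$, it can be reduced to one unit owed to one coalition.

Two constants are left undetermined. First, for $k\ge5$ and no prescribed player, the best bound in Theorem 1 is either $c_k-1$ or $c_k$. Second, for $k\ge6$, the best bound for lotteries lies between $c_k$ and $k-3$. We conjecture that the latter equals $c_k$, but we have not proved this.

## Appendix A. Proofs for Section 3

### Proof of Proposition 3

Write $c=c_k$, so that $c\ge1$ and $k\ge2c+1$. It suffices to construct $(2c+1)$-distant convex games.

Both constructions have the form $v(S)=|S|-g(S)$. Inequality (1) then reads

$$g(S)+g(T)\ge g(S\cup T)+g(S\cap T). \tag{10}$$

For an allocation $z$, put $u_i=1-z_i$. The excess of $S$ is $u(S)-g(S)$, and $z$ is efficient exactly when $u(N)=g(N)$. We use the following observation.

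$(\ast)$ If $u$ is an integer vector on a set $M$, then some $Q\subseteq M$ with $|Q|\le c$ satisfies $u(Q)\ge\min\{c,u(M)\}$.

Indeed, take $c$ positive coordinates, or all of them if there are fewer than $c$.

(a) Let $N=M\cup\{a\}$ with $a\notin M$ and $|M|=c(2c+1)$. Put

$$g(S)=c\,[\,|S\cap M|>c\,]+(c+1)\,[S\ne\emptyset]-c\,[a\in S].$$

Let $|S\triangle T|\ge2c+1$. The second and third terms of $g$ each satisfy (10). The first term can violate (10) only if $|S\cap M|\le c$ and $|T\cap M|\le c$, and then by at most $c$. In that case, $|S\triangle T|\ge2c+1$ forces $S$ and $T$ to be disjoint and nonempty. The second term then satisfies (10) with a surplus of $c+1$. Hence the game is $(2c+1)$-distant convex.

We have $g(Q\cup\{a\})=1$ for $Q\subseteq M$ with $|Q|\le c$. Every other nonempty set $S$ has $g(S)\ge c+1=g(N)$.

Let $x_a=1/2$ and $x_i=1-1/(2c)$ for $i\in M$. The corresponding vector $u$ is nonnegative, has $u(N)=c+1$, and satisfies $u(Q\cup\{a\})\le1$ for $|Q|\le c$. So $x$ is in the core.

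Now let $z$ be an efficient integer allocation with $z_a\le0$. Its vector $u$ has $u_a\ge1$ and $u(M)=c+1-u_a\le c$. By $(\ast)$, some $Q\subseteq M$ with $|Q|\le c$ has $u(Q)\ge u(M)$. The excess of $Q\cup\{a\}$ is at least $u(N)-1=c$.

(b) Example 1 gives the bound $1$, so let $c\ge2$. For an integer $d\ge2$, define a game $\Gamma(c,d)$ with $n=cd$ players by

$$g(S)=\begin{cases}0&\text{if }S=\emptyset,\\ 1&\text{if }1\le|S|\le c,\\ d&\text{if }|S|>c.\end{cases}$$

If $|S\triangle T|\ge2c+1$, then one of the two sets, say $S$, has more than $c$ members. Thus $g(S\cup T)=g(S)$ and $g(S\cap T)\le g(T)$, which gives (10). The allocation $x_i=1-1/c$ is in the core, because $|S|/c\le g(S)$ for all $S$, with equality at $N$.

Take $d=c$, and let $z$ be an efficient integer allocation. Then $u(N)=c$. By $(\ast)$, some nonempty $Q$ with $|Q|\le c$ has $u(Q)\ge c$. Its excess is at least $c-1$. ∎

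### Proof of Lemma 4

The function $f(S)=v(S)-t\,[i\in S]$ is $3$-distant convex, and $v^{i,t}(S)=\max\{f(S),f(S\cup\{i\})\}$.

Let $S,T\subseteq N\setminus\{i\}$ with $|S\triangle T|\ge3$. Choose $S'\in\{S,S\cup\{i\}\}$ and $T'\in\{T,T\cup\{i\}\}$ attaining the two maxima. Then $|S'\triangle T'|\ge3$, and hence

$$v^{i,t}(S)+v^{i,t}(T)\le f(S'\cup T')+f(S'\cap T')\le v^{i,t}(S\cup T)+v^{i,t}(S\cap T).$$

For the second statement, $y(S)\ge v^{i,t}(S)$ is equivalent to the two core inequalities of $v$ for $S$ and $S\cup\{i\}$. The two efficiency conditions are also equivalent. ∎

### Proof of Lemma 5

Put $p_j=m_j(\{i\})$ for $j\ne i$, and $q_j=m_j(N\setminus\{h,j\})$ for $j\ne h$. Proposition 1(a) gives the following values.

- In $v^{i,\ell_i}$, player $j$ has stand-alone worth $\max\{\ell_j,p_j\}$ and marginal contribution $b_j$ to the grand coalition.
- In $v^{h,b_h}$, these two numbers are $\ell_j$ and $\min\{b_j,q_j\}$.

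Define

$$\alpha=\ell_i+\sum_{j\ne i}\max\{\ell_j,p_j\},\qquad \beta=\ell_i+\sum_{j\ne i}b_j,$$

$$\gamma=b_h+\sum_{j\ne h}\ell_j,\qquad \delta=b_h+\sum_{j\ne h}\min\{b_j,q_j\}.$$

By Lemma 4 and Proposition 2, we must show that $\alpha\le v(N)\le\beta$ or $\gamma\le v(N)\le\delta$.

We first claim that

$$\gamma\le\beta\quad\text{and}\quad\alpha\le\delta. \tag{11}$$

Both inequalities hold player by player. For the first, use $\ell_j\le b_j$. For the second, the term of player $j$ in $\alpha$ is $m_j(S)$ for some $S\subseteq\{i\}$. Her term in $\delta$ is $m_j(T)$ for some $T\supseteq S$ with $|T|\ge n-2\ge3$. So Proposition 1(a) applies.

Along any ordering of $N$, the marginal contributions sum to $v(N)$. By Proposition 1(a), a player $j$ outside the first two positions contributes at least $\ell_j$. A player $j$ outside the last two positions contributes at most $b_j$.

**Claim 1.** If $v(N)<\gamma$, then $\alpha\le v(N)$.

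Let $j\notin\{i,h\}$. An ordering that begins with $i,j$ and ends with $h$ gives $v(N)\ge\gamma+p_j-\ell_j$. Hence $p_j<\ell_j$, and so

$$\alpha=\sum_{j\ne h}\ell_j+\max\{\ell_h,p_h\}.$$

Proposition 2 gives $\sum_j\ell_j\le v(N)$. An ordering that begins with $i,h$ gives $\sum_{j\ne h}\ell_j+p_h\le v(N)$. This proves Claim 1.

**Claim 2.** If $v(N)>\beta$, then $v(N)\le\delta$.

Let $j\notin\{i,h\}$. An ordering that begins with $i$ and ends with $j,h$ gives $v(N)\le\beta+q_j-b_j$. Hence $q_j>b_j$, and so

$$\delta=\sum_{j\ne i}b_j+\min\{b_i,q_i\}.$$

Proposition 2 gives $v(N)\le\sum_jb_j$. An ordering that ends with $i,h$ gives $v(N)\le\sum_{j\ne i}b_j+q_i$. This proves Claim 2.

Now suppose that $\alpha\le v(N)\le\beta$ fails. If $v(N)<\alpha$, then $\gamma\le v(N)$ by Claim 1, and $v(N)\le\delta$ by (11). If $v(N)>\beta$, then $\gamma\le v(N)$ by (11), and $v(N)\le\delta$ by Claim 2. ∎

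### Proof of Lemma 6

Let $x$ be an extreme point of the core. If $n\le3$, then efficiency turns every nontrivial core inequality into an integer bound on a single payoff. At least $n-1$ payoffs of $x$ attain such a bound, so $x$ is integral.

Let $n=4$. If some $x_i$ is an integer, fix that coordinate. The remaining constraints are again integer bounds on three payoffs with an integer sum. Since $x$ is an extreme point of this slice, it is integral.

Otherwise, no singleton or triple is tight. Given efficiency, complementary pairs constrain the same linear form. As $x$ is extreme, each of the three partitions of $N$ into two pairs must contain a tight pair. Thus $x_1+x_j\in\mathbb Z$ for $j=2,3,4$. Adding these gives $2x_1+v(N)\in\mathbb Z$. So $x_1$ is half-odd, and so are the other three payoffs. ∎

### Proof of Lemma 7

Let $K$ be the set of players with half-odd payoffs. A rounding $z$ lowers the payoffs of some pair $P\subseteq K$ by $1/2$ and raises those of $K\setminus P$ by $1/2$. For every $S$,

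$$v(S)-z(S)\le x(S)-z(S)=\tfrac12\bigl(|S\cap P|-|S\cap(K\setminus P)|\bigr)\le1 .$$

The left-hand side is an integer. Hence $S$ blocks $z$ if and only if $S$ is tight at $x$ and $S\cap K=P$, and in that case its excess is $1$. Since every rounding is blocked, such a coalition exists for every pair $P\subseteq K$.

Let $P=\{i,j\}$. Choose $h\in K\setminus P$, and fix a tight coalition $T$ with $T\cap K=\{i,h\}$. Let $S$ be any tight coalition with $S\cap K=P$. Then $x(S\cap T)$ is half-odd, so $S\cap T$ is not tight. Therefore

$$v(S)+v(T)=x(S\cup T)+x(S\cap T)>v(S\cup T)+v(S\cap T).$$

By $3$-distant convexity, $|S\triangle T|\le2$. Since $j,h\in S\triangle T$, we obtain $S=(T\setminus\{h\})\cup\{j\}$. So $S$ is unique. ∎

## Appendix B. Proofs for Section 4

### Proof of Proposition 5

(a) Take $k=4$, so that $c_k=1$. Start from the pair $(e,F)$ of Section 3.1, and apply Case 1 of Lemma 2 for as long as possible. Let $Q_0$ be the set of players selected. The final pair is given by $f(S)=e(S)-|S\cap Q_0|$ and $Y=F\setminus Q_0$, and its maximum is $\mu=e(N)-|Q_0|$. By (2), $f(S)\le\xi(S\cap Y)$ for all $S$.

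If $\mu=0$, then $\lfloor x\rfloor+\chi_{Q_0}$ is in the core.

Otherwise, take $A$ from Lemma 1. Since $2\sigma(A)\le1$, we have $\sigma(A)=0$. Hence

$$1\le\mu=f(A)\le\xi(A\cap Y)<|A\cap Y| .$$

Choose $Q\subseteq A\cap Y$ with $|Q|=\mu+1$. By (3), every $S$ with $f(S)>0$ satisfies

$$|S\cap Q|\ge\mu+1-\|A\setminus S\|\ge f(S).$$

Thus no coalition blocks $z=\lfloor x\rfloor+\chi_{Q_0\cup Q}$, and $z(N)=v(N)+1$.

(b) Take the game $\Gamma(2,n/2)$ from the proof of Proposition 3. It is $5$-distant convex, has a nonempty core, and has $v(N)=n/2$.

Let $z$ be an unblocked integer vector, and put $u_i=1-z_i$. Then $u(Q)\le1$ whenever $|Q|\le2$. By $(\ast)$, this gives $u(N)\le1$. Hence $z(N)\ge n-1=v(N)+n/2-1$. ∎
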